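# UNIFORM DENSITY OF GENERALIZED CONVEX ROBUST MULTIOBJECTIVE PROBLEMS ON INFINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theorems for uncertain multiobjective programs often assume that the data are generalized convex at every point. We ask which programs are uniform limits of programs with this property. On an infinite-dimensional Banach space, every program with equicontinuous data and arbitrary uncertainty sets is such a limit, even of strictly generalized convex programs. These approximants have no solutions, so we also determine which solutions can be kept. Suppose that the data are continuous, the uncertainty sets are compact and metrizable, and the Slater condition holds. Then a feasible point is a robust weakly efficient solution of arbitrarily close generalized convex programs satisfying the usual Lipschitz and closedness assumptions exactly when no randomized decision outperforms it. Both results fail in finite dimensions. The underlying construction also yields an approximate Morse–Sard theorem: on every infinite-dimensional Banach space with $C^r$ partitions of unity, continuous maps into $\mathbb R^p$ can be uniformly approximated by $C^r$ maps without critical points.

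**Key words.** robust optimization, multiobjective program, generalized convexity, Clarke subdifferential, duality, approximate Morse–Sard theorem

**AMS subject classifications.** 90C29, 90C46, 90C48, 49J52, 46T20

## 1. Introduction.

In robust optimization a decision is judged by its performance in the least favorable scenario [7]. Let $X$ be a real Banach space, let $U_1,\dots,U_m,\Omega_1,\dots,\Omega_l$ be nonempty *uncertainty sets*, and let $f_k:X\times U_k\to\mathbb R$ and $g_i:X\times\Omega_i\to\mathbb R$ be given. The *uncertain multiobjective problem*

$$\min\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le0,\ i=1,\dots,l\}\tag{UP}$$

has the *robust counterpart*

$$\min\{(F_1(x),\dots,F_m(x))\mid G_i(x)\le0,\ i=1,\dots,l\},\tag{RP}$$

where $F_k(x):=\sup_{u\in U_k}f_k(x,u)$ and $G_i(x):=\sup_{\omega\in\Omega_i}g_i(x,\omega)$ are assumed finite. We write $C$ for the feasible set of (RP), and $U_k(x)$, $\Omega_i(x)$ for the sets on which these suprema are attained. The symbol $\partial$ denotes the Clarke subdifferential in the decision variable.

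**Definition 1.1** (see [10]). (i) A point $\bar x\in C$ is a *robust weakly efficient solution* of (UP) if no $x\in C$ satisfies $F_k(x)<F_k(\bar x)$ for all $k$. It is a *local* one if no such $x$ exists in some neighborhood of $\bar x$.

(ii) A problem with locally Lipschitz data is *generalized convex at* $z\in X$ if for each $x\in X$ there is $v\in X$ such that, for all $k$ and $i$,

$$\begin{aligned}f_k(x,u)-f_k(z,u)&\ge\langle\xi,v\rangle&&\forall u\in U_k(z),\ \forall\xi\in\partial f_k(z,u),\\ g_i(x,\omega)-g_i(z,\omega)&\ge\langle\xi,v\rangle&&\forall\omega\in\Omega_i(z),\ \forall\xi\in\partial g_i(z,\omega).\end{aligned}$$

It is *strictly generalized convex at* $z$ if, for $x\ne z$, one can choose $v$ so that the inequalities for the $f_k$ are strict.

These notions descend from Hanson's invexity [16]. They imply their analogues for the smaller limiting subdifferential. Extending [9] to infinite-dimensional decision spaces and noncompact uncertainty sets, Chuong [10] obtained robust optimality conditions, and proved strong duality under (strictly) generalized convexity *at every point*. It is known that this hypothesis is weaker than convexity. To our knowledge, it has not been asked how far from convex such a problem can be.

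In finite dimensions the hypothesis is a real restriction. A deep local minimum that is not global survives every uniformly small perturbation and rules out generalized convexity (Example 4.7). We show that the situation is different when $\dim X=\infty$.

- Every problem with equicontinuous data is a uniform limit of problems that are strictly generalized convex at every point (Theorem 4.2). These approximants have neither stationary points nor solutions.
- For continuous data on compact metrizable uncertainty sets, and under the Slater condition, we characterize the points that can be kept as solutions by everywhere generalized convex approximants satisfying the standing assumptions of [10] (Theorem 4.5). They are the feasible points that no lottery over decisions outperforms. The same points are obtained if generalized convexity is required at the solution only.

A smooth function without critical points is invex [6], so our question is related to approximate Morse–Sard theorems, which originate with Eells and McAlpin [14]. Azagra and Cepedello Boiso [1] approximated continuous maps $\ell_2\to\mathbb R^p$ by smooth maps without critical points. This already implies our density theorem for deterministic problems on $\ell_2$. Real-valued functions were treated by Hájek and Johanis [15] on smooth separable spaces containing $c_0$, and by Azagra and Jiménez-Sevilla [5] on spaces with separable dual. The most general results known to us are those of [2] for separable spaces and [3] for nonseparable ones. They allow infinite-dimensional targets, but impose structural conditions on $X$, such as special norms, bases, or decompositions.

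Our main tool, Theorem 3.4, holds in every infinite-dimensional Banach space. It provides a map $P$ close to the identity and a small map $b$ that is a submersion in the directions along which the derivative of $P$ vanishes. For finite-dimensional targets it removes all structural conditions from the approximate Morse–Sard theorem. Only the necessary assumption of smooth partitions of unity remains (Corollary 3.5).

Section 2 collects notation and auxiliary results. Section 3 constructs $P$ and $b$. Section 4 treats density, robust solutions, and duality.

## 2. Preliminaries.

The open ball with center $x$ and radius $s$ is $B(x,s)$, and $\mathbb R^p$ carries the maximum norm. Smoothness is meant in the Fréchet sense, and $r\in\mathbb N\cup\{\infty\}$. A *tolerance* is a continuous function $\varepsilon:X\to(0,\infty)$. Every tolerance has a positive $1$-Lipschitz minorant, namely $x\mapsto\inf_y\{\varepsilon(y)+\|x-y\|\}$.

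Let $T$ be the disjoint union of all the uncertainty sets, and let $h:X\times T\to\mathbb R$ equal $f_k$ on $X\times U_k$ and $g_i$ on $X\times\Omega_i$. We identify a problem with its data $h$. The data are *equicontinuous* if the family $\{h(\cdot,t)\}_{t\in T}$ is equicontinuous at each point. They are *locally uniformly Lipschitz* if this family has a common Lipschitz constant near each point. An *$\varepsilon$-perturbation* of $h$ is a problem $\tilde h$ with

$$|\tilde h(x,t)-h(x,t)|\le\varepsilon(x)\qquad\forall(x,t)\in X\times T.$$

Its worst-case functions are denoted by $\tilde F_k$ and $\tilde G_i$.

When the uncertainty sets are Hausdorff spaces, we call a problem *admissible* if the following assumptions from [10] hold at every $z\in X$ for each $f_k$, and likewise for each $g_i$.

**(A1)** For some $\eta>0$ the set $\{u\in U_k\mid f_k(z,u)\ge F_k(z)-\eta\}$ is compact, and $f_k(x,\cdot)$ is upper semicontinuous on it for $x$ near $z$. The functions $f_k(\cdot,u)$, $u\in U_k$, have a common Lipschitz constant near $z$.

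**(A2)** If nets satisfy $x_\alpha\to z$, $u_\alpha\to u\in U_k(z)$ within this compact set, and $\partial f_k(x_\alpha,u_\alpha)\ni\xi_\alpha\xrightarrow{w^*}\xi$, then $\xi\in\partial f_k(z,u)$.

A point $z$ is *stationary* if, for some nonzero $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l_+$,

$$0\in\sum_{k=1}^m\lambda_k\,\mathrm{cl}^*\mathrm{co}\bigcup_{u\in U_k(z)}\partial f_k(z,u)+\sum_{i=1}^l\mu_i\,\mathrm{cl}^*\mathrm{co}\bigcup_{\omega\in\Omega_i(z)}\partial g_i(z,\omega).\tag{2.1}$$

**Lemma 2.1** (see [10, Theorem 3.10]). *If $z$ is a local robust weakly efficient solution of an admissible problem, then (2.1) holds with $\sum_k\lambda_k+\sum_i\mu_i=1$ and $\mu_iG_i(z)=0$ for all $i$.*

For a locally Lipschitz map $\Phi$ between Banach spaces, put

$$\Phi^s(x;v):=\lim_{y\to x,\ \tau\downarrow0}\frac{\Phi(y+\tau v)-\Phi(y)}{\tau}$$

whenever the limit exists. This strict directional derivative obeys the sum and product rules, and equals $\Phi'(x)v$ if $\Phi$ is $C^1$. Moreover,

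$$\Phi^s(x;v)=0\ \Longrightarrow\ (\Psi\circ\Phi)^s(x;v)=0\quad\text{for every locally Lipschitz }\Psi.\tag{2.2}$$

If $\Phi$ is real-valued and $\Phi^s(x;v)$ exists, then $\langle\xi,v\rangle=\Phi^s(x;v)$ for all $\xi\in\partial\Phi(x)$, by the definition of the Clarke subdifferential [11].

A *coordinate system* in $X$ will mean a biorthogonal sequence $(e_n,e_n^*)_{n\ge1}$ in $X\times X^*$ with $\|e_n\|\le1$ and $e_n^*\xrightarrow{w^*}0$. No completeness is required, so every subsequence is again a coordinate system. We use the following standard consequence of the Josefson–Nissenzweig theorem.

**Lemma 2.2.** *Every infinite-dimensional Banach space has a coordinate system.*

*Proof.* By [17, 18], there is a weak* null sequence $(y_j^*)$ with $\|y_j^*\|=1$. Suppose that biorthogonal pairs $(e_k,e_k^*)$, $k<n$, have been chosen, and put $\Pi x:=\sum_{k<n}\langle e_k^*,x\rangle e_k$. Then $\|y_j^*\circ\Pi\|\to0$.

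The norm of $y_j^*$ on $\ker\Pi$ is its distance to $\operatorname{span}\{e_k^*\mid k<n\}$, and it exceeds $1/3$ for large $j$. Otherwise, along a subsequence, $\|y_j^*-w_j^*\|\le1/3$ with $w_j^*\to w^*$ in this finite-dimensional span. Weak* lower semicontinuity of the norm would give $\|w^*\|\le1/3$, and hence $1\le2/3$.

Take such a $j\ge n$ with $\|y_j^*\circ\Pi\|\le1/n$. Choose $e_n\in\ker\Pi$ with $\|e_n\|\le1$ and $\langle y_j^*,e_n\rangle=1/3$, and set $e_n^*:=3(y_j^*-y_j^*\circ\Pi)$. The resulting sequence has the required properties. ∎

**Lemma 2.3.** *Let $T$ be any set, let $h:X\times T\to\mathbb R$ be equicontinuous, let $\varepsilon$ be a tolerance, and let $\bar x\in X$. There are a locally finite partition of unity $(\psi_z)_{z\in X}$ of locally Lipschitz functions and a $1$-Lipschitz tolerance $\delta\le\varepsilon$ such that*

$$h_1(y,t):=\sum_z\psi_z(y)h(z,t)$$

*is locally uniformly Lipschitz, $h_1(y,\cdot)=h(\bar x,\cdot)$ for $y$ near $\bar x$, and*

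$$|h_1(y,t)-h(x,t)|\le\varepsilon(x)\quad\text{whenever }\|y-x\|\le\delta(x),\ t\in T.$$

*If $X$ admits $C^r$ partitions of unity, the $\psi_z$ can be taken of class $C^r$.*

*Proof.* For each $z$ choose a ball $B_z$ centered at $z$ on which $\varepsilon>\varepsilon(z)/2$ and $\sup_t|h(\cdot,t)-h(z,t)|\le\varepsilon(z)/4$. We may require $\bar x\notin B_z$ for $z\neq\bar x$. Take a partition of unity with closed supports $\operatorname{supp}\psi_z\subset B_z$. Then $|h_1-h|\le\varepsilon/2$.

Near a given $x$, only the finitely many $z$ with $x\in\operatorname{supp}\psi_z$ contribute, and for these $h(z,\cdot)-h(x,\cdot)$ is bounded. Thus $h_1$ is locally uniformly Lipschitz. Near $\bar x$ only $z=\bar x$ contributes.

Cover $X$ by open sets $V$ on which the oscillation of every $h_1(\cdot,t)$ is at most $\frac12\inf_V\varepsilon$. The function $d(x):=\sup_V\min\{1,\operatorname{dist}(x,X\setminus V)\}$ is a tolerance, and the closed ball of radius $d(x)/2$ about $x$ lies in some $V$. Let $\delta$ be a positive $1$-Lipschitz minorant of $\min\{d/2,\varepsilon\}$. ∎

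## 3. Removal of critical points.

Throughout this section $X$ is infinite-dimensional and a coordinate system is fixed. We write $x_n:=\langle e_n^*,x\rangle$, and $E$ is the algebraic span of the $e_n$. Since $(e_n^*)$ is bounded and weak* null,

$$\text{each }x\text{ has a neighborhood }V\text{ and an index }N\text{ such that }|y_n|<1\ \text{ for }y\in V,\ n\ge N.\tag{3.1}$$

### 3.1. A smooth construction with constant tolerance.

We first solve the problem on an open set $O$ of points having at least one very small coordinate. We then map $X$ into $O$ by a local diffeomorphism that changes at most two coordinates of each point.

Put $c_n:=2-1/n$. Choose $C^\infty$ functions $\theta_n:\mathbb R\to[0,1]$ with $\theta_n(t)=0$ for $|t|\le c_n$ and $\theta_n(t)=1$ for $|t|\ge c_{n+1}$. Choose a decreasing sequence $\eta_n>0$ such that

$$\sum_n\eta_n\le1,\qquad 6\eta_n\|\theta_{n+1}'\|_\infty\le\eta_{n-1}\quad(n\ge2).\tag{3.2}$$

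Define

$$\chi_n(x):=\prod_{k<n}\theta_n(x_k/\eta_k),\qquad\hat\chi_n(x):=\prod_{k<n}\theta_{n+1}(x_k/\eta_k),$$

with $\chi_1=\hat\chi_1=1$. Both functions depend only on $x_1,\dots,x_{n-1}$, and

$$0\le\chi_{n+1}\le\hat\chi_n\le\chi_n\le1,\qquad\hat\chi_n(x)>0\ \Longrightarrow\ \chi_n(x)=1.\tag{3.3}$$

Finally, let

$$O:=\{x\in X\mid |x_k|<2\eta_k\text{ for some }k\}.$$

For $x\in O$ we have $\chi_n(x)=0$ for all large $n$, because $c_n\to2$.

**Lemma 3.1.** *There are $C^\infty$ maps $Q:O\to X$ and $\gamma:O\to[-3,3]$ such that, for every $x\in O$, we have $Q(x)-x\in E$, $\|Q(x)-x\|\le3$, and*

$$Q'(x)v=0,\quad\gamma'(x)v\ne0\qquad\text{for some }v\in E.$$

*Proof.* Take $\beta\in C^\infty(\mathbb R)$ with $\beta(t)=t$ on $[-2,2]$, $|\beta|\le3$, and $0\le\beta'\le1$. Put $\beta_k(t):=\eta_k\beta(t/\eta_k)$ and

$$Q(x):=x-\sum_k\chi_k(x)\beta_k(x_k)e_k,\qquad\gamma(x):=\sum_k\hat\chi_k(x)\beta_k(x_k).$$

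The bounds follow from (3.2).

Fix $x\in O$, and let $M$ be the largest index with $\chi_M(x)=1$. Then $\chi_{M+1}<1$ near $x$. By (3.3), near $x$ the first sum stops at $k=M+1$ and the second at $k=M$. In particular, $Q$ and $\gamma$ are smooth and $Q(x)-x\in E$. The functions $\chi_k$ with $k\le M$ and $\hat\chi_k$ with $k<M$ attain their maximum value $1$ at $x$, so their derivatives vanish there.

Let $n$ be the least index with $|x_n|<2\eta_n$. Then $\hat\chi_n(x)=1$ and $\beta_n'(x_n)=1$. Also $n\le M$, since $\chi_{M+1}(x)<1$. For $v:=e_n+a\,e_{M+1}$ with $a\in\mathbb R$, we obtain

$$Q'(x)v=\Big[a\big(1-\chi_{M+1}(x)\beta_{M+1}'(x_{M+1})\big)-\beta_{M+1}(x_{M+1})\,\chi_{M+1}'(x)e_n\Big]e_{M+1}.$$

The coefficient of $a$ is positive, so we can choose $a$ with $Q'(x)v=0$. Near $x$ the function $\gamma$ does not depend on the coordinate $M+1$, and therefore

$$\gamma'(x)v=1+\beta_M(x_M)\,\hat\chi_M'(x)e_n.$$

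The last term vanishes if $n=M$. If $n<M$, its modulus is at most $3\eta_M\|\theta_{M+1}'\|_\infty/\eta_n\le1/2$. Hence $\gamma'(x)v\ge1/2$. ∎

Deleting a set by pushing it along a path without limit points is an idea that goes back, in the smooth setting, to Bessaga [8]; see also [4]. Here the set to be deleted, $X\setminus O$, comes within a fixed distance of every point of $X$. The difficulty is to keep the total displacement bounded without any unconditionality of $(e_n)$.

**Lemma 3.2.** *There is a $C^\infty$ local diffeomorphism $R:X\to O$ such that $R(x)-x\in E$, $\|R(x)-x\|\le8$, and $R'(x)E=E$ for every $x\in X$.*

*Proof.* Take a $C^\infty$ vector field $V$ on $\mathbb R$ with $V(t)=t$ on $[-3,3]$, $V=0$ outside $(-4,4)$, and $tV(t)\ge0$. Let $(\varphi^\tau)_{\tau\in\mathbb R}$ be its flow. Then $|\varphi^\tau(t)-t|\le4$, and $|\varphi^\tau(t)|$ is nondecreasing in $\tau$. With $\tau_n:=\log(3/\eta_n)$,

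$$|\varphi^{\tau_n}(t)|\ge3\iff|t|\ge\eta_n.\tag{3.4}$$

Let $\vartheta:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ for $|t|\le2$ and to $1$ for $|t|\ge3$. Put $\alpha_0:=0$ and $\sigma_0:=1$, and for $n\ge1$ put

$$\alpha_n(x):=\chi_n(x)\Big(1-\prod_{k>n}\big(1-\theta_n(x_k)\big)\Big),\qquad\sigma_n(x):=\chi_n(x)\vartheta(x_n).$$

By (3.1) the product is locally finite, so these functions are smooth. Define

$$\begin{aligned}L_n(x)&:=x+\big(\varphi^{\alpha_n(x)\tau_n}(x_n)-x_n\big)e_n,&&n\ge1,\\ S_n(x)&:=x+\big(\varphi^{-\sigma_n(x)\tau_{n+1}}(x_{n+1})-x_{n+1}\big)e_{n+1},&&n\ge0.\end{aligned}$$

The function $\alpha_n$ does not depend on $x_n$, and $\sigma_n$ does not depend on $x_{n+1}$. Hence $L_n$ and $S_n$ are diffeomorphisms of $X$, whose inverses are obtained by reversing time. Their derivatives, and those of their inverses, map $E$ into $E$.

By (3.1), every point has a neighborhood on which $\alpha_n=\sigma_n=0$ for all large $n$. Therefore

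$$R:=\lim_{N\to\infty}S_0\circ(S_1\circ L_1)\circ(S_2\circ L_2)\circ\dots\circ(S_N\circ L_N)$$

agrees locally with a finite composition. It is thus a local diffeomorphism with $R'(x)E=E$.

Fix $x$, put $y:=R(x)$, and let $M\ge0$ be the largest index with $\alpha_M(x)+\sigma_M(x)>0$. The factors with index greater than $M$ fix $x$.

If $M=0$, then $y=S_0(x)$. Since $\sigma_1(x)=0$, we have $|x_1|<3$, and (3.4) gives $|y_1|<\eta_1$. All assertions hold in this case.

Let $M\ge1$ and put $x':=S_M(L_M(x))$. We claim that

$$|x_k'|>c_M\quad\text{for some }k\ge M.\tag{3.5}$$

If $\sigma_M(L_M(x))>0$, then $|x_M'|>2$. Otherwise $x'=L_M(x)$, and the choice of $M$ forces $\alpha_M(x)>0$. Then $|x_k'|=|x_k|>c_M$ for some $k>M$. This proves (3.5).

Since $\chi_M(x)>0$, we have $\chi_n(x)=1$ and $|x_n|>\eta_n$ for $1\le n<M$. Now follow the factors with $n=M-1,\dots,1$. When $L_n$ is applied, the first $n$ coordinates are still those of $x$, and some later coordinate has modulus at least $c_{n+1}$. For $n=M-1$ the latter fact is (3.5). Consequently $\alpha_n=1$ at the current point, and $L_n$ replaces $x_n$ by $\varphi^{\tau_n}(x_n)$, whose modulus is at least $3$. This supplies the large coordinate needed at the next step. It also gives $\sigma_n=1$, so that $S_n$ applies $\varphi^{-\tau_{n+1}}$ to the coordinate $n+1$. At the end, $S_0$ applies $\varphi^{-\tau_1}$ to the first coordinate.

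Thus every coordinate $n<M$ is first expanded and then restored, and

$$y_n=x_n\ \ (n\ne M,M+1),\qquad y_M=\varphi^{-\tau_M}(x_M')=\varphi^{-(1-\alpha_M(x))\tau_M}(x_M),\qquad y_{M+1}=x_{M+1}'.\tag{3.6}$$

In particular, $y-x\in E$ and $\|y-x\|\le8$.

Suppose that $y\notin O$. By (3.6), $|x_n|\ge|y_n|\ge2\eta_n$ for $n\le M$, so $\chi_M(x)=\chi_{M+1}(x)=1$. By (3.4), $|x_M'|\ge3$, and hence $\sigma_M(L_M(x))=1$. It follows that $x_{M+1}=\varphi^{\tau_{M+1}}(y_{M+1})$, which has modulus at least $3$. Then $\sigma_{M+1}(x)=1$, contrary to the choice of $M$. Hence $y\in O$. ∎

**Proposition 3.3.** *Let $p\in\mathbb N$ and $\delta>0$. There are $C^\infty$ maps $q:X\to X$ and $b:X\to\mathbb R^p$, depending on $x$ only through $(x_n)_{n\ge1}$, with $q(X)\subset E$, $\|q\|\le\delta$, and $\|b\|\le\delta$, such that for all $x\in X$ and $w\in\mathbb R^p$ some $v\in E$ satisfies*

$$v+q'(x)v=0,\qquad b'(x)v=w.$$

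*Proof.* Let $p=1$ and $s:=\delta/11$, and put

$$q(x):=s\,Q(R(x/s))-x,\qquad b(x):=s\,\gamma(R(x/s)).$$

The formulas for $Q$, $\gamma$, and $R$ show that $q$ and $b$ depend only on the coordinates, and the bounds follow from Lemmas 3.1 and 3.2. To obtain $v$, take the vector given by Lemma 3.1 at $R(x/s)$, apply $R'(x/s)^{-1}$, and rescale.

For general $p$, split the coordinate system into $p$ disjoint subsequences. Construct $q^{(j)}$ and $b^{(j)}$ from the $j$th subsequence, with bound $\delta/p$. These maps are constant in the directions belonging to the other subsequences. Hence $q:=\sum_jq^{(j)}$ and $b:=(b^{(1)},\dots,b^{(p)})$ have the required properties. ∎

### 3.2. Variable tolerances in Banach spaces.

We now combine maps of different sizes, built from disjoint sets of coordinates.

**Theorem 3.4.** *Let $X$ be an infinite-dimensional Banach space with a given coordinate system, let $p\in\mathbb N$, and let $\varepsilon$ be a tolerance. There are locally Lipschitz maps $P:X\to X$ and $b:X\to\mathbb R^p$ such that*

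(i) *$\|P(x)-x\|\le\varepsilon(x)$ and $\|b(x)\|\le\varepsilon(x)$ for all $x\in X$;*

(ii) *for all $x\in X$ and $w\in\mathbb R^p$ there is $v\in E$ with $P^s(x;v)=0$ and $b^s(x;v)=w$.*

*If $X$ admits $C^r$ partitions of unity, $P$ and $b$ can be taken of class $C^r$. If $\varepsilon$ is constant, they can be taken of class $C^\infty$ with no further assumption on $X$.*

*Proof.* The last assertion is Proposition 3.3 with $P(x):=x+q(x)$.

In general, let $d$ be a positive $1$-Lipschitz minorant of $\min\{\varepsilon,1/5\}$, and put $\rho_0:=1/d\ge5$. Set $\rho:=\rho_0$ or, in the smooth case, choose a $C^r$ function $\rho$ with $|\rho-\rho_0|\le1$.

Split the coordinate system into infinitely many disjoint subsequences, with spans $E_j$, $j\ge1$. Let $q_j,b_j$ be given by Proposition 3.3 for the $j$th subsequence and $\delta_j:=(20j+5)^{-2}$. Put $q_0:=0$, $b_0:=0$, and $P_j(x):=x+q_j(x)$. Biorthogonality gives

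$$q_j\circ P_k=q_j,\qquad b_j\circ P_k=b_j\qquad(j\ne k).\tag{3.7}$$

Let $\Theta:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $a_0^+:=1$, and for $j\ge1$ define

$$a_j^+:=\Theta(\rho\circ P_j-20j),\qquad a_j^-:=\Theta(\rho\circ P_j-20j+10),\qquad w_j:=a_{j-1}^+(1-a_{j+1}^-).$$

Set

$$P(x):=x+\sum_{j\ge1}w_j(x)q_j(x),\qquad b(x):=\sum_{j\ge1}w_j(x)b_j(x).$$

The function $\min\{\rho_0,20j+5\}$ is $(20j+5)^2$-Lipschitz, so its values at $x$ and $P_j(x)$ differ by at most $1$. Hence, for $c\in\{20j-10,20j\}$, the number $\Theta(\rho(P_j(x))-c)$ equals $0$ if $\rho_0(x)\le c-3$ and equals $1$ if $\rho_0(x)\ge c+3$.

The open sets $W_k:=\{20k-17<\rho_0<20k+7\}$, $k\ge1$, cover $X$. On $W_k$ we have $a_j^\pm=1$ for $1\le j<k$ and $a_j^\pm=0$ for $j>k$. Therefore, on $W_k$,

$$P=P_k+(1-a_k^-)q_{k-1}+a_k^+q_{k+1},\qquad b=b_k+(1-a_k^-)b_{k-1}+a_k^+b_{k+1}.\tag{3.8}$$

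This proves the asserted regularity. It also proves (i), since $3\delta_{\max\{k-1,1\}}<1/(20k+7)<d(x)$ for $x\in W_k$.

By (3.7) and (3.8), there are locally Lipschitz maps $\Phi$ and $\Psi$ with $P=\Phi\circ P_k$ and $b=b_k+\Psi\circ P_k$ on $W_k$. Given $x\in W_k$ and $w\in\mathbb R^p$, choose $v\in E_k$ with $P_k'(x)v=0$ and $b_k'(x)v=w$. Now (ii) follows from (2.2). ∎

**Corollary 3.5.** *Let $X$ be an infinite-dimensional Banach space, let $H:X\to\mathbb R^p$ be continuous, and let $\varepsilon$ be a tolerance. There is a locally Lipschitz map $\tilde H$ with $\|\tilde H(x)-H(x)\|\le\varepsilon(x)$ and*

$$0\notin\partial\langle\lambda,\tilde H\rangle(x)\qquad\forall x\in X,\ \forall\lambda\in\mathbb R^p\setminus\{0\}.$$

*If $X$ admits $C^r$ partitions of unity, $\tilde H$ can be taken of class $C^r$, and then $\tilde H'(x)$ is surjective for every $x$.*

*Proof.* Apply Lemma 2.3 with $T=\{1,\dots,p\}$ and tolerance $\varepsilon/2$, obtaining $H_1$ and $\delta$. Apply Theorem 3.4 with tolerance $\delta$, and put $\tilde H:=H_1\circ P+b$. The error is at most $\varepsilon$. By (2.2), for all $x$ and $w$ there is $v$ with $\tilde H^s(x;v)=w$. ∎

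*Remark 3.6.* If all continuous real functions on $X$ are uniform limits of $C^r$ functions, then $X$ admits $C^r$ partitions of unity [13, section VIII.3]. The smoothness hypothesis in Corollary 3.5 is therefore necessary. The corollary needs no separability, renorming, basis, or complemented subspace. It does not address the infinite-dimensional targets considered in [2, 3].

## 4. Generalized convex approximation and robust duality.

### 4.1. Density.

The link with generalized convexity is a robust version of the observation from [6] recalled in the introduction.

**Lemma 4.1.** *Let the data $h$ be locally uniformly Lipschitz, and let $z\in X$. Suppose that some $v$ satisfies $h(\cdot,t)^s(z;v)=-1$ for all $t\in T$. Then $z$ is not stationary, and the problem is strictly generalized convex at $z$.*

*Proof.* Every subgradient at $z$, and so every element of the weak* closed convex hulls in (2.1), takes the value $-1$ at $v$. This excludes (2.1) with $(\lambda,\mu)\ne0$.

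Given $x$, compactness of the segment $[z,x]$ yields $K:=\sup_t|h(x,t)-h(z,t)|<\infty$. The vector $(K+1)v$ satisfies all the inequalities of Definition 1.1(ii) strictly. ∎

**Theorem 4.2.** *Let $X$ be an infinite-dimensional Banach space, let the uncertainty sets be arbitrary, and let the data $h$ be equicontinuous. For every tolerance $\varepsilon$ there is a locally uniformly Lipschitz $\varepsilon$-perturbation $\tilde h$ that is strictly generalized convex at every point and has no stationary point. Moreover:*

(i) *if the uncertainty sets are compact Hausdorff spaces and each $h(x,\cdot)$ is continuous, then $\tilde h$ is admissible;*

(ii) *if $X$ admits $C^r$ partitions of unity, then the functions $\tilde h(\cdot,t)$ can be taken of class $C^r$.*

*Proof.* Take $h_1$ and $\delta$ from Lemma 2.3 with tolerance $\varepsilon/2$. Take $P$ and $b$ from Theorem 3.4 with $p=1$ and tolerance $\delta$. Then

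$$\tilde h(x,t):=h_1(P(x),t)+b(x)\tag{4.1}$$

is a locally uniformly Lipschitz $\varepsilon$-perturbation, and (ii) holds. Given $z$, choose $v$ with $P^s(z;v)=0$ and $b^s(z;v)=-1$. By (2.2), Lemma 4.1 applies at $z$.

Under the hypotheses of (i), assumption (A1) is immediate. Near $z$, the function $\tilde h$ is a finite sum of products of a Lipschitz function of $x$ and a continuous function of $t$. Hence, on a fixed neighborhood of $z$,

$$\operatorname{Lip}\big(\tilde h(\cdot,t)-\tilde h(\cdot,\bar t)\big)\to0\quad\text{as }t\to\bar t.\tag{4.2}$$

The Clarke directional derivative of $\tilde h(\cdot,\bar t)$ is upper semicontinuous [11, Proposition 2.1.1]. Together with (4.2), this gives

$$\limsup_{(x,t)\to(z,\bar t)}\tilde h(\cdot,t)^\circ(x;v)\le\tilde h(\cdot,\bar t)^\circ(z;v)\qquad\forall v\in X,$$

which implies (A2). ∎

*Remark 4.3.* In (4.1), $\tilde h(x,\cdot)$ is a convex combination of functions $h(z,\cdot)$ plus a constant. Concave or affine dependence on the uncertain parameters, as assumed in [10, Corollary 3.11], is therefore preserved.

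On the other hand, for the direction $v$ used in the proof, $\tilde h(z+\tau v,t)-\tilde h(z,t)=-\tau+o(\tau)$ uniformly in $t$. These approximants thus have no local robust weakly efficient solution.

### 4.2. Approximation that keeps a solution.

A *lottery* $\pi$ consists of finitely many points $x^j\in X$ with weights $\pi_j\ge0$ summing to $1$. Its worst-case expected values are

$$F_k(\pi):=\sup_{u\in U_k}\sum_j\pi_jf_k(x^j,u),\qquad G_i(\pi):=\sup_{\omega\in\Omega_i}\sum_j\pi_jg_i(x^j,\omega).$$

We say that $\pi$ *outperforms* $\bar x\in C$ if $F_k(\pi)<F_k(\bar x)$ for all $k$ and $G_i(\pi)\le0$ for all $i$. For the role of such randomized decisions under uncertainty, see [12]. The next lemma averages the argument of [10, Theorem 4.1].

**Lemma 4.4.** *If a problem is generalized convex at $z$ and (2.1) holds, then every lottery $\pi$ satisfies*

$$\sum_k\lambda_k\big(F_k(\pi)-F_k(z)\big)+\sum_i\mu_i\big(G_i(\pi)-G_i(z)\big)\ge0.$$

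*Proof.* Let $v^j$ correspond to $x^j$ in Definition 1.1(ii), and put $v:=\sum_j\pi_jv^j$. For $u\in U_k(z)$ and $\xi\in\partial f_k(z,u)$,

$$\langle\xi,v\rangle\le\sum_j\pi_jf_k(x^j,u)-F_k(z)\le F_k(\pi)-F_k(z).$$

This bound extends to the weak* closed convex hull of these subgradients. The same argument applies to the constraints. It remains to evaluate (2.1) at $v$. ∎

**Theorem 4.5.** *Let $X$ be an infinite-dimensional Banach space, let the uncertainty sets be compact and metrizable, and let $h$ be continuous on $X\times T$. Assume that $G_i(x^0)<0$, $i=1,\dots,l$, for some $x^0\in X$. For $\bar x\in C$ the following are equivalent.*

(i) *For every tolerance $\varepsilon$ there is an admissible $\varepsilon$-perturbation that is generalized convex at every point and has $\bar x$ as a robust weakly efficient solution.*

(ii) *For every constant $\varepsilon>0$ there is an admissible $\varepsilon$-perturbation that is generalized convex at $\bar x$ and has $\bar x$ as a robust weakly efficient solution.*

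(iii) *No lottery outperforms $\bar x$.*

*If these conditions hold and $\varrho>0$, the perturbation in* (i) *can be chosen so that $\tilde h(\bar x,\cdot)=h(\bar x,\cdot)$ and so that, outside $B(\bar x,\varrho)$, it is strictly generalized convex and has no stationary point.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and let $\pi$ be a lottery. Lemmas 2.1 and 4.4, applied to the perturbation, give $\max_{k,i}\{\tilde F_k(\pi)-\tilde F_k(\bar x),\tilde G_i(\pi)\}\ge0$. Letting $\varepsilon\downarrow0$, we obtain

$$\max_{k,i}\{F_k(\pi)-F_k(\bar x),\,G_i(\pi)\}\ge0.$$

If some lottery outperformed $\bar x$, mixing it with a small weight on $x^0$ would violate this inequality. Hence (iii) holds.

Now assume (iii), and fix a tolerance $\varepsilon$ and a number $\varrho>0$.

*Step 1: a separating functional.* The map $H(x):=h(x,\cdot)$ is continuous from $X$ into the separable Banach space $C(T)$. Let $y^0\in C(T)$ equal $F_k(\bar x)$ on $U_k$ and $0$ on each $\Omega_i$, so that $H(\bar x)\le y^0$. By (iii), the convex set $\operatorname{co}H(X)-y^0$ misses the open cone of strictly negative functions. Separation gives a positive functional $\nu$ on $C(T)$ with $\nu(\mathbf 1)=1$ and

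$$\nu(y)\ge\nu(y^0)\ge\nu(H(\bar x))\qquad\forall y\in\operatorname{co}H(X).\tag{4.3}$$

Let $\mathbf 1_U$ be the indicator function of $U_1\cup\dots\cup U_m$. Then $\nu(\mathbf 1_U)>0$, since otherwise $\nu(H(x^0)-y^0)<0$.

Fix a coordinate system and a sequence $(w_n)$ that is dense in the unit ball of $\ker\nu$. Define the bounded linear operator

$$A:X\to C(T),\qquad Ax:=\sum_n2^{-n}\langle e_{2n-1}^*,x\rangle w_n.$$

Its range is a dense subspace of $\ker\nu$. The functional $a_t:=\sum_n2^{-n}w_n(t)e_{2n-1}^*$ satisfies $\langle a_t,x\rangle=(Ax)(t)$ and is norm continuous in $t$.

*Step 2: the perturbation.* Apply Lemma 2.3 with tolerance $\varepsilon/20$. We obtain $\delta\le\varepsilon/20$ and a map $H_1:X\to\operatorname{co}H(X)$. Choose $s\in(0,\varrho/2)$ so small that $H_1=H(\bar x)$ and $\varepsilon\ge8s\|A\|$ on $B(\bar x,4s)$. Let $\zeta:X\to[0,1]$ be Lipschitz, equal to $1$ on $B(\bar x,2s)$ and to $0$ outside $B(\bar x,3s)$. Put

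$$\kappa(y):=\delta(y)\min\big\{1,\ \max\{0,\|y-\bar x\|-s\}^2\big\}.$$

Apply Theorem 3.4 to the coordinate system $(e_{2n},e_{2n}^*)$, with $p=1$ and tolerance $\min\{\delta,s,1\}$. Define $\tilde h(x,\cdot):=\tilde H(x)$, where

$$\tilde H(x):=H_1(P(x))+\zeta(P(x))\,A(x-\bar x)+\kappa(P(x))e^{b(x)}\mathbf 1.\tag{4.4}$$

The first term is within $\varepsilon(x)/20$ of $H(x)$. The second vanishes outside $B(\bar x,4s)$, and so has norm at most $\varepsilon(x)/2$. The third has norm at most $3\delta(P(x))\le6\delta(x)\le3\varepsilon(x)/10$. Thus $\tilde h$ is an $\varepsilon$-perturbation.

The map $\tilde H$ is locally Lipschitz into $C(T)$, and (4.2) holds because $t\mapsto a_t$ is norm continuous. Hence $\tilde h$ is admissible, as in Theorem 4.2. Since $\|P(\bar x)-\bar x\|\le s$, we also have $\tilde H(\bar x)=H(\bar x)$.

*Step 3: generalized convexity.* Let $Z:=\{z\mid\|P(z)-\bar x\|\le s\}$, which is contained in $B(\bar x,\varrho)$.

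If $z\notin Z$, choose $v\in\operatorname{span}\{e_{2n}\}$ with $P^s(z;v)=0$ and $b^s(z;v)=-1$. As $Av=0$, we obtain

$$\tilde h(\cdot,t)^s(z;v)=-\kappa(P(z))e^{b(z)}<0\qquad\forall t\in T.$$

After rescaling $v$, Lemma 4.1 shows that $z$ is not stationary and that strictly generalized convexity holds at $z$.

Let $z\in Z$. For $x$ near $z$,

$$\tilde H(x)=H(\bar x)+A(x-\bar x)+\kappa(P(x))e^{b(x)}\mathbf 1.$$

The last coefficient is a locally Lipschitz function times the square of a locally Lipschitz function that vanishes at $z$. Its strict derivative at $z$ is therefore zero, and $\partial\tilde h(z,t)=\{a_t\}$. It now suffices to find, for each $x\in X$, a vector $v$ with $Av\le\tilde H(x)-\tilde H(z)$ on $T$. Write

$$\tilde H(x)-\tilde H(z)=y+c\mathbf 1+Aw,$$

where

$$y:=H_1(P(x))-H(\bar x),\qquad c:=\kappa(P(x))e^{b(x)},\qquad w:=\zeta(P(x))(x-\bar x)-(z-\bar x).$$

If $c=0$, then $x\in Z$ and $y=0$, so $v:=w$ works. If $c>0$, choose $v^0$ with $\|Av^0-(y-\nu(y)\mathbf 1)\|\le c$. Since $\nu(y)\ge0$ by (4.3), we have $Av^0\le y+c\mathbf 1$, and $v:=v^0+w$ works.

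*Step 4: optimality.* The point $\bar x$ remains feasible, with unchanged objective values. By (4.3) and (4.4), $\nu(\tilde H(x)-y^0)\ge0$ for all $x$. If a feasible point $x$ of the perturbed problem had $\tilde F_k(x)<\tilde F_k(\bar x)$ for all $k$, then $\tilde H(x)-y^0\le-c\mathbf 1_U$ for some $c>0$. This contradicts $\nu(\mathbf 1_U)>0$. Hence $\bar x$ is a robust weakly efficient solution. ∎

The robust dual problem of [10], written with Clarke subdifferentials, is

$$\max\Big\{(F_1(z),\dots,F_m(z))\ \Big|\ \lambda\in\mathbb R^m_+\setminus\{0\},\ \mu\in\mathbb R^l_+,\ (2.1)\text{ holds},\ \sum_i\mu_iG_i(z)\ge0\Big\}.\tag{DR}$$

A feasible triple $(z,\lambda,\mu)$ is *weakly efficient* for (DR) if no feasible triple has all objective values strictly larger.

**Corollary 4.6** (strong robust duality after perturbation). *Under the hypotheses of Theorem 4.5, suppose that no lottery outperforms $\bar x\in C$. For every tolerance $\varepsilon$ and every $\varrho>0$ there is an admissible, everywhere generalized convex $\varepsilon$-perturbation such that*

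(i) *$\bar x$ is a robust weakly efficient solution;*

(ii) *$(\bar x,\bar\lambda,\bar\mu)$ is weakly efficient for the dual problem for some $(\bar\lambda,\bar\mu)$;*

(iii) *every dual feasible triple $(z,\lambda,\mu)$ has $z\in B(\bar x,\varrho)$.*

*Proof.* Decrease $\varepsilon$ so that $x^0$ remains strictly feasible, and take the perturbation from Theorem 4.5. Then (i) and (iii) hold.

Lemma 2.1 gives multipliers $(\bar\lambda,\bar\mu)$ at $\bar x$. If $\bar\lambda=0$, Lemma 4.4 for the lottery concentrated at $x^0$ gives $\sum_i\bar\mu_i\tilde G_i(x^0)\ge0$, which is impossible. So $(\bar x,\bar\lambda,\bar\mu)$ is dual feasible. For any dual feasible $(z,\lambda,\mu)$, Lemma 4.4 for the lottery concentrated at $\bar x$ gives $\sum_k\lambda_k(\tilde F_k(\bar x)-\tilde F_k(z))\ge0$. This proves (ii). ∎

The final example shows that infinite dimension is necessary, and that closeness of values cannot be strengthened to closeness in the Lipschitz norm.

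*Example 4.7.* Let $a\in X$ with $\|a\|=4$, let all uncertainty sets be singletons, and put

$$f_k(x):=\min\{\|x\|,\ \|x-a\|-2\},\qquad g_i(x):=-1.$$

The point $a$ minimizes every $f_k$, so no lottery outperforms it. On the closed unit ball we have $f_k(x)=\|x\|$. Consider a locally Lipschitz $\frac14$-perturbation. It is admissible, and all its constraints are inactive.

If $\dim X<\infty$, then $\tilde f_1$ attains its minimum over the closed unit ball at an interior point $z$. This point is a local robust weakly efficient solution, and $\tilde f_k(a)-\tilde f_k(z)\le-3/2$ for all $k$. By Lemmas 2.1 and 4.4, the perturbation is not generalized convex at $z$. Thus Theorem 4.2 and the implication (iii) $\Rightarrow$ (i) of Theorem 4.5 fail in every nonzero finite-dimensional space.

If $\dim X=\infty$, both theorems apply. However, if $\tilde f_1-f_1$ has a Lipschitz constant less than $1$, then $0$ remains a local minimizer of $\tilde f_1$, and the same argument excludes generalized convexity at $0$.
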